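\documentclass[twoside,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Rmin}{R_{\min}}
\newcommand{\ann}{\mathrm{ann}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Generalisation Beyond the Annealed Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the performance of Gibbs learning with the misclassification loss is computed, exactly to leading order, for a class of unrealisable problems. Nothing is assumed about capacity, and the number of parameters may be arbitrarily larger than the number of examples, $m$. The risk and the training loss are explicit functions of the temperature, and they exhibit a glass transition. For perceptrons with Gaussian features and an unbiased prior, the risk is determined by the distribution of risks and one constant. Below the transition the excess risk is proportional to $(a/m)^{2/3}$, where $a$ is the local attunement. With a uniform prior the risk freezes at the transition although the training loss keeps falling. With a power-law spectrum we obtain the overfitting curve, the best temperature and the resulting scaling law. The main step is a closed formula for the free energy of L\'evy's Brownian field in an arbitrary quadratic well, with an error that depends only on an effective rank.
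\end{abstract}

\section{Introduction}
\label{sec:intro}

Statistical learning theory usually guards against the worst hypothesis that fits the training set, and the price is measured by the capacity of the learning machine. An alternative is to ask about a typical hypothesis. \citet{marcu} argued that its performance should be read from the distribution of risks, $\rho(r)$, and in particular from the exponent with which $\rho$ grows near its minimum. They called this exponent the \textit{attunement}. Their central quantity is the expected risk of a hypothesis with a given training loss. They evaluate it in the annealed approximation, which ignores the fact that all hypotheses are tested on the same examples. They estimate the resulting error for a realisable perceptron, but not for their unrealisable one, in which even the best hypothesis makes mistakes. \citet{belcher} later singled out the size of these fluctuations as an important open question for the approach.

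In this paper, we compute the effect of the fluctuations for a class of unrealisable problems. The learner draws a hypothesis $h$ with weight $\e{-\beta L_h}$, where $L_h$ is its number of mistakes on $m$ examples. Theorem~\ref{thm:main} gives the risk $R_h$ and the training loss to leading order, with no assumption about capacity. For a perceptron with Gaussian features, and a prior that is flat or centred on the best hypothesis, it reads
\begin{equation}\label{eq:headline}
  R_h-\Rmin \sim \min_{x\geq r_0}\left(x+\frac{a}{4\,m\sqrt{\mu\,x}}\right).
\end{equation}
Here $r_0$ is the annealed prediction and $a$ is a local version of the attunement. Both are determined by $\rho$. The only other input is a constant, $\mu$, that describes the noise. A Gaussian prior centred elsewhere adds an explicit bias term.

Equation~(\ref{eq:headline}) has two phases. At high temperature the minimum lies at $x=r_0$, and the fluctuations add a correction to the annealed risk. Once the true excess risk reaches three times the annealed one, the constraint stops binding and the excess risk becomes $\frac34\mu^{-1/3}(a/m)^{2/3}$. For the unrealisable perceptron of \citet{marcu} this value does not depend on the temperature, so a whole range of training losses gives the same risk. This turns their remark that careful minimisation of the training loss matters little into a sharp transition. For a perceptron with more features than examples, $a$ grows as the temperature falls, and the same formula describes overfitting. The annealed approximation misses both effects.

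The proof has two parts. We first show that the training set can be replaced by a Gaussian field at a multiplicative cost, however large the hypothesis space is. We then solve the Gaussian problem. Section~\ref{sec:framework} states the main result and Section~\ref{sec:rho} applies it to two perceptrons. Sections~\ref{sec:replace} and~\ref{sec:fluct} contain the two parts of the argument, and we discuss its scope in the Conclusions. The remaining details are in the appendices.

Noisy perceptrons were studied with the replica method by \citet{gyorgyi} and \citet{seung}. Closest to our first example is \citet{uezu}, who used one step of replica symmetry breaking to argue that a fixed temperature gives the same asymptotic curve as minimising the training error. For that minimiser the exponent $2/3$ is known in fixed dimension \citep{kim} and, up to logarithms, in growing dimension \citep{mukherjee}. For Gibbs learning, PAC-Bayesian theory gives upper bounds free of capacity \citep{catoni,wang}, but not the curve itself. When $m$ is proportional to the number of features, \citet{chen} find the distribution of risks among interpolating perceptrons, and \citet{openai} gives a variational formula for the free energy of the isotropic spherical perceptron. Our Gaussian problem is that of a particle in a random potential, solved with replicas by \citet{mezard}, \citet{engel} and \citet{fyodorov}. The form of our answer, including the freezing, is the one that their method predicts. \citet{klimovsky} and \citet{benarous} prove variational formulas for related models in the limit of infinite dimension. We know of no earlier proof that covers a rough field in an arbitrary quadratic well.

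\section{Framework}
\label{sec:framework}

We are given a set of hypotheses with a prior $\Pi$, and a jointly measurable loss $\ell_h(z)\in\{0,1\}$. The training examples $z_1,\ldots,z_m$ are independent and identically distributed. The risk is $R_h=\E[\ell_h(z)]$, the training loss is $L_h=\sum_i\ell_h(z_i)$, and $\rho$ is the law of $R_h$ under $\Pi$. \textit{Gibbs learning} draws $h$ from the probability measure proportional to $\e{-\beta L_h}\,\Pi(\dd h)$. Given its loss, $h$ is distributed as the prior conditioned on that loss. Varying $\beta$ therefore traces out the typical risk as a function of the training loss.

We write
\begin{equation*}
  b=\beta\,m,\qquad \gamma=\beta^2 m .
\end{equation*}
For small $\beta$ the annealed approximation replaces $\e{-\beta L_h}$ by $\e{-bR_h}$. Its partition function and excess risk are
\begin{equation*}
  Z_\ann(b)=\int\e{-b(r-\Rmin)}\rho(\dd r),\qquad
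  r_\ann(b)=-\frac{\dd}{\dd b}\ln Z_\ann(b).
\end{equation*}

\subsection{Regular Problems}

We consider a sequence of problems with $m\to\infty$. Everything may depend on $m$, including the dimension $N$, except for a constant $\kappa>0$ and a function $\omega$ with $\omega(t)\to0$ as $t\to0$. The letter $K$ denotes constants that do not depend on $m$ and may change from line to line. We make three assumptions.

\begin{description}
\item[(A1) Geometry.] Part of the hypothesis space is identified with the ball $|u|\leq\kappa$ in $\RR^N$, and $u=0$ has the minimum risk $\Rmin$. There is a matrix $H$ with $\kappa I\preceq H\preceq I/\kappa$ such that, whenever $|u|,|v|\leq t\leq\kappa$,
\begin{equation*}
  \big|\Prob(\ell_u\neq\ell_v)-|u-v|\big|\leq\omega(t)\,|u-v|,\qquad
  \big|R_u-\Rmin-\tfrac12u^\T Hu\big|\leq\omega(t)\,|u|^2 .
\end{equation*}
Every hypothesis outside the ball of radius $t\leq\kappa$ has risk at least $\Rmin+\kappa t^2$.

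\item[(A2) Prior.] On the ball, $\Pi$ has a density proportional to $\exp(-\frac12u^\T Pu+j\cdot u+\chi(u))$, where $P\succeq0$ and $|\chi(u)|\leq o(b)\,|u|^2$. We put
\begin{equation*}
  A=b\,H+P,\qquad \bar u=A^{-1}j .
\end{equation*}

\item[(A3) Regime.] We have $\beta\to0$, $\ \ln Z_\ann(b)=o(b)$, $\ |\bar u|^2+\tr A^{-1}\to0$ and $b^2\tr A^{-2}\to\infty$.
\end{description}

Assumption (A1) says that, near the best hypothesis, the probability of disagreement is a Euclidean distance and the risk is quadratic. The quadratic approximation to the annealed posterior is then $\mathcal N(\bar u,A^{-1})$. The middle two conditions of (A3) say that the annealed learner approaches the best hypothesis. The last says that the data constrain many directions. There is no upper bound on $N$ or on the VC dimension, and $\beta$ may tend to zero arbitrarily slowly.

\subsection{The Learning Curve}

For $\lambda\geq0$ let $C_\lambda=(A+\lambda I)^{-1}$ and $T_k(\lambda)=\tr C_\lambda^k$. We define
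\begin{equation}\label{eq:Q}
  Q(\lambda)=\min_{d\geq T_1(\lambda)}\left(d+\frac{\gamma\,T_2(\lambda)}{\sqrt{8\,d}}\right).
\end{equation}
The minimiser, and two quantities derived from it, are the following functions of $\lambda$:
\begin{equation*}
  d=\max\left\{T_1,\ \Big(\frac{\gamma^2T_2^2}{32}\Big)^{1/3}\right\},\qquad
  c=\frac{\gamma}{\sqrt{8\,d}},\qquad
  \theta=\frac{c\,T_2}{2\,d}.
\end{equation*}
Here $0<\theta\leq1$, and $\theta=1$ whenever $d>T_1$. It follows that
\begin{equation}\label{eq:Qbounds}
  d\leq Q\leq3\,d,\qquad c\,T_2\leq Q-T_1\leq\tfrac32\,c\,T_2 .
\end{equation}
Finally we set
\begin{equation}\label{eq:curve}
\begin{gathered}
  V=\int_0^\infty\left((1-\theta)\,C_\lambda^2+2\,c\,C_\lambda^3\right)\dd\lambda,\\
  \epsilon=\tfrac12\,\bar u^\T H\bar u+\tfrac12\tr(HV),\qquad
  g=\frac1b\int_0^\infty c\,T_2\,\dd\lambda .
\end{gathered}
\end{equation}
Our main result is that $\epsilon$ is the excess risk and $g$ is the expected generalisation gap.

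\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and suppose that the quantities in Equation~(\ref{eq:curve}) satisfy $g=O(\epsilon)$. Let $h$ be drawn by Gibbs learning, and let $L_0$ be the training loss of the best hypothesis. Then
\begin{equation*}
  R_h-\Rmin=\epsilon+o(\epsilon),\qquad
  \frac{L_h-L_0}{m}=\epsilon-g+o(\epsilon).
\end{equation*}
Both statements hold in probability, over the training set and the draw of $h$. They also hold for the expectations of the left-hand sides.
\end{theorem}

The proof is assembled in Appendix~\ref{app:main}. We record two properties of the formula. First, $Q$ is a continuously differentiable function of $(T_1,T_2,\gamma)$, with
\begin{equation}\label{eq:partials}
  \frac{\partial Q}{\partial T_1}=1-\theta,\qquad
  \frac{\partial Q}{\partial T_2}=c,\qquad
  \frac{\partial Q}{\partial\gamma}=\frac{c\,T_2}{\gamma}.
\end{equation}
Since $T_k'=-k\,T_{k+1}$, this gives $\tr V=-\int_0^\infty Q'\,\dd\lambda=Q(0)$.

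Second, $T_2^2/T_1^3$ decreases strictly to zero. Indeed, its logarithmic derivative is $3T_2/T_1-4T_3/T_2$, and $T_2^2\leq T_1T_3$. There is therefore a number $\Lambda\geq0$ such that $d>T_1$ exactly when $\lambda<\Lambda$. We say that the learner is in the \textit{glass phase} when $\Lambda>0$, that is, when
\begin{equation*}
  \gamma^2\,(\tr A^{-2})^2>32\,(\tr A^{-1})^3 .
\end{equation*}
Outside this phase $c'=\theta$, and the integrals reduce to $V=A^{-1}+c(0)A^{-2}$ and $g=2\,c(0)\,T_1(0)/b$.

\section{The Role of the Distribution of Risks}
\label{sec:rho}

The formula is simplest when the risk grows equally fast in all directions. The prior may still be very anisotropic. The three corollaries in this section are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:rho}
In the setting of Theorem~\ref{thm:main} let $H=\mu I$. Put $r_0=\frac12\mu\tr A^{-1}$ and $a=\frac12(b\mu)^2\tr A^{-2}$. Then
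\begin{equation*}
  \epsilon=\frac\mu2\,|\bar u|^2+\min_{x\geq r_0}\left(x+\frac{a}{4\,m\sqrt{\mu\,x}}\right).
\end{equation*}
In the glass phase the minimum equals $\frac34\mu^{-1/3}(a/m)^{2/3}$. If $j=0$, then $\epsilon$ changes by only $o(\epsilon)$ when we replace
\begin{equation*}
  r_0\ \text{ by }\ r_\ann(b),\qquad
  a\ \text{ by }\ \frac b\eta\big(r_\ann(b)-r_\ann(b+\eta b)\big),
\end{equation*}
where $\eta\to0$ sufficiently slowly.
\end{corollary}

Thus $a$ plays the part of $-b^2r_\ann'(b)$. For a pure power law, $\rho(r)\propto(r-\Rmin)^{a-1}$, this is exactly the exponent $a$, so we call it the local attunement. Since $a=\frac12\tr(I+P/(b\mu))^{-2}$ never decreases with $\beta$, cooling within the glass phase can help only by reducing the bias. We also see that the annealed approximation underestimates the risk. This is the opposite of what \citet{marcu} found for the realisable perceptron.

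We now turn to perceptrons. We write an example as $z=y\,x$, so that a weight vector $w$ makes a mistake when $w\cdot z\leq0$. In both of our examples, $w\cdot z$ is a positive multiple of
\begin{equation}\label{eq:margin}
  S+G\cdot u/\sigma ,
\end{equation}
where $G$ is a standard normal vector and $S$ is independent of $G$ with a fixed density $f$. We assume that $f$ has a bounded continuous derivative, that $f(0)>0$ and $f'(0)>0$, and that $f(s)\geq f(-s)$ for $s>0$. We take
\begin{equation*}
  \sigma=f(0)\sqrt{2/\pi},\qquad \mu=f'(0)/\sigma^2 ,
\end{equation*}
so that (A1) holds with $H=\mu I$.

\subsection{Unrealisable Perceptron}

Let $z=S\,w^*+G$, where $w^*$ is a unit vector in $\RR^p$ and $G$ is standard normal in its orthogonal complement. The prior is uniform on the unit sphere. The two Gaussian classes of \citet{marcu} correspond to $S\sim\mathcal N(\Delta,1)$, for which $\mu=\Delta\sqrt{\pi^3/2}\;\e{\Delta^2/2}$. Gaussian inputs with logistic or probit labels are also of this form.

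\begin{corollary}\label{cor:flat}
Let $p\to\infty$ and $p/m\ll\beta\ll1$. Put
\begin{equation*}
  \epsilon_*=\frac{3}{4\,\mu^{1/3}}\Big(\frac{p}{2m}\Big)^{2/3},\qquad
  \beta_c=\Big(\frac{32\,\mu\,p}{m}\Big)^{1/3},\qquad \tau=\frac{\beta_c}{\beta}.
\end{equation*}
Then the conclusions of Theorem~\ref{thm:main} hold with
\begin{equation*}
  \frac{\epsilon}{\epsilon_*}=
  \begin{cases}\frac13\tau+\frac23\tau^{-1/2}&\tau\geq1,\\[2pt] 1&\tau\leq1,\end{cases}
  \qquad\quad
  \frac{\epsilon-g}{\epsilon_*}=
  \begin{cases}\frac13\tau-2\,\tau^{-1/2}&\tau\geq1,\\[2pt] \frac43\tau-3&\tau\leq1.\end{cases}
\end{equation*}
\end{corollary}

Eliminating $\tau$ gives the risk as a function of the training loss. The risk falls until the training error is $\frac53\epsilon_*$ below that of $w^*$. Cooling further takes the training error towards $3\epsilon_*$ below that of $w^*$, and to leading order the risk does not move. The annealed prediction, $\frac13\tau\epsilon_*$, is then too small by an unbounded factor.

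\subsection{Perceptron with Unlimited Capacity}

We now take any $N\geq m$ and the weights $w=(1,v)$, with the prior $v\sim\mathcal N(0,I_N)$. Let $\Sigma$ be diagonal with entries $k^{-\nu}/f'(0)$, and let
\begin{equation*}
  z=\big(S-v^*\cdot\Sigma^{1/2}G,\ \Sigma^{1/2}G\big),\qquad v^*\in\{-1,1\}^N .
\end{equation*}
The best weights are $v^*$, whose entries have the size expected under the prior. The margin has the form~(\ref{eq:margin}) with $u=\sigma\Sigma^{1/2}(v-v^*)$. This machine can almost surely fit any labelling of the training inputs, so its capacity gives no guarantee at all.

\begin{corollary}\label{cor:power}
Fix $\nu>2$ and let $1/m\ll\beta\ll1$. Put $\alpha=1-1/\nu$, $J=(\pi/\nu)/\sin(\pi/\nu)$ and
\begin{equation*}
  \beta_c=\Big(\frac{32\,\mu\,J}{\alpha^2m^{\alpha}}\Big)^{1/(2+\alpha)},\qquad
  r_c=\frac{\alpha^2\beta_c^2}{64\,\mu},\qquad \tau=\frac{\beta_c}{\beta}.
\end{equation*}
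Then, in probability and in expectation,
\begin{equation*}
  \frac{R_h-\Rmin}{r_c}\sim
  \begin{cases}
    (2-\alpha)\,\tau^{\alpha}+2\,\tau^{\alpha/2-1}&\tau\geq1,\\[2pt]
    (1-\alpha)\,\tau^{\alpha}+3\,\tau^{-2(1-\alpha)/3}&\tau\leq1.
  \end{cases}
\end{equation*}
\end{corollary}

This curve has a single minimum, at $\tau=\alpha^{-2/(2+\alpha)}$. The best temperature in this range therefore lies a fixed factor above the glass transition. It gives an excess risk of order
\begin{equation*}
  m^{-2(\nu-1)/(3\nu-1)},
\end{equation*}
whatever the number of features. Deep in the glass phase the excess risk grows like $\beta^{2/(3\nu)}$.

\section{Replacing the Training Set}
\label{sec:replace}

\textit{L\'evy's Brownian field} is the continuous centred Gaussian field $B$ on $\RR^N$ with covariance $\frac12(|u|+|v|-|u-v|)$. Its increments have variance $|u-v|$, which by (A1) matches the losses. We replace the examples by copies of $B$ one at a time. This is Lindeberg's method, used for spin glasses by \citet{carmona} among others. Here we adjust the strength of the field so that every replacement moves the free energy in the same direction. No additive error accumulates, which is why capacity never appears.

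\begin{lemma}\label{lem:replace}
Let $U$ be a ball about the origin of radius at most $\frac12$. Suppose that $\big|\Var(\ell_u-\ell_v)-|u-v|\big|\leq\omega\,|u-v|$ on $U$, where $\omega\leq\frac12$. Let $\beta\leq\frac1{20}$ and $\gamma_\pm=\beta^2m\,(1\pm\omega)\,\e{\pm5\beta}$. Then, for every finite non-zero measure $\Gamma$ on $U$,
\begin{equation*}
  \E\ln\int\e{\sqrt{\gamma_-}B}\,\dd\Gamma
  \leq\E\ln\int\e{-\beta(L_u-mR_u)}\,\Gamma(\dd u)
  \leq\E\ln\int\e{\sqrt{\gamma_+}B}\,\dd\Gamma .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\av{\cdot}$ denote the average over independent samples $u,u'$ from any probability measure on $U$, and let $D=\av{|u-u'|}$.

For one example put $\xi_u=R_u-\ell_u(z)$ and $\psi(x)=\ln\av{\e{x\xi}}$. Then $\E\,\psi'(0)=0$. Also $\psi''(x)$ is the average of $\frac12(\xi_u-\xi_{u'})^2$ after both samples have been tilted by $\e{x\xi}$. Since $|\xi|\leq1$, this is within a factor $\e{4x}$ of $\psi''(0)$. Taylor's formula gives
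\begin{equation*}
  \tfrac14\beta^2D\,(1-\omega)\,\e{-4\beta}\leq\E\,\psi(\beta)\leq\tfrac14\beta^2D\,(1+\omega)\,\e{4\beta}.
\end{equation*}

Now put $\phi(s)=\E\ln\langle\e{\sqrt sB}\rangle$. Gaussian integration by parts gives $\phi'(s)=\frac14\E\av{|u-u'|}_s$, where the average is tilted by $\e{\sqrt sB}$. Differentiating again multiplies $|u-u'|$ by a combination of covariances whose coefficients have absolute sum at most $12$. The covariances are at most $\frac12$, so $|\phi''|\leq6\phi'$. Hence $\phi(s)$ is within a factor $\e{6s}$ of $sD/4$. With $s_\pm=\gamma_\pm/m$ we have $6s_\pm\leq\beta$, and therefore
\begin{equation*}
  \phi(s_-)\leq\E\,\psi(\beta)\leq\phi(s_+).
\end{equation*}

We replace the $m$ terms $\beta(R_u-\ell_u(z_i))$ by independent copies of $\sqrt{s_\pm}\,B$ in turn. At each step we apply the last display conditionally, to the measure $\Gamma$ tilted by the other $m-1$ terms. The sum of the $m$ copies has the law of $\sqrt{\gamma_\pm}\,B$.
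\end{proof}

\section{Computing the Fluctuations}
\label{sec:fluct}

It remains to evaluate
\begin{equation*}
  \Psi(A,\gamma)=\E\ln\int\e{\sqrt\gamma B(x)}\,\mathcal N(\dd x\,|\,0,A^{-1}).
\end{equation*}
The following result is not asymptotic and does not use (A1)--(A3).

\begin{theorem}\label{thm:gauss}
Let $A$ be any positive definite matrix and let $\gamma>0$. With $Q$ as in Equation~(\ref{eq:Q}), put
\begin{equation*}
  \mathcal P(A,\gamma)=\frac12\int_0^\infty\big(Q(\lambda)-T_1(\lambda)\big)\,\dd\lambda,
  \qquad n=\frac{\tr A^{-2}}{\|A^{-2}\|}.
\end{equation*}
Then, for an absolute constant $K$,
\begin{equation*}
  (1-K\,n^{-1/4})\,\mathcal P(A,\gamma)\leq\Psi(A,\gamma)\leq\mathcal P(A,\gamma).
\end{equation*}
\end{theorem}

The upper bound adapts the interpolation of \citet{guerra} and is proved in Appendix~\ref{app:upper}. In spin glass theory the lower bound is usually the harder half. Here it follows from an exact identity for two copies of the system in displaced wells. The symmetry behind it is due to \citet{schulz}, and displaced copies were analysed with replicas by \citet{ledoussal}.

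Let $\av{\cdot}_v$ be the probability measure with density proportional to
\begin{equation*}
  \exp\!\left(\sqrt\gamma\,B(y)-\tfrac12(y-v)^\T A\,(y-v)\right).
\end{equation*}
Given $B$, we draw $x,x'$ from $\av{\cdot}_0$ and $y,y'$ from $\av{\cdot}_v$, all independently. The expectation $\E$ includes these draws. The variable $\sup_w|B(w)|/(1+|w|)$ has Gaussian tails, which justifies the differentiations and limits under the expectation below.

Since $B(v+\cdot)-B(v)$ has the law of $B$, the random measure describing $y-v$ has a law that does not depend on $v$. By reflection symmetry $\E\,y=v$. We also have
\begin{equation}\label{eq:response}
  \partial_v\av{\phi(y)}_v=\Cov_v(\phi(y),y)\,A ,
\end{equation}
where $\partial_v$ denotes the Jacobian matrix. Taking $\phi(y)=y$ shows that $\E\Cov_v(y,y)=A^{-1}$. In particular,
\begin{equation}\label{eq:tilt}
  \E|x|^2=T_1(0)+q,\qquad\text{where } q=\E\,|\av{x}_0|^2 .
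\end{equation}

\begin{lemma}\label{lem:identity}
For every $v\in\RR^N$,
\begin{equation*}
  A\;\E[x\,y^\T]\,A=\frac\gamma2\;\partial_v\,\E\!\left[\frac{y-x}{|y-x|}\right].
\end{equation*}
\end{lemma}

\begin{proof}
We first replace $B$ by $B*\varphi$, where $\varphi$ is a smooth even probability density with small support. Let $n_\varphi$ be the gradient of $|\cdot|*\varphi*\varphi$, which is odd and bounded by $1$. The covariance of $\nabla B(x)$ with $B(w)-B(w')$ is then $\frac12(n_\varphi(w-x)-n_\varphi(w'-x))$.

Integration by parts in $x$ gives $A\av{x}_0=\sqrt\gamma\av{\nabla B(x)}_0$. We multiply by $\av{y}_v^\T$ and apply Gaussian integration by parts to $\nabla B(x)$. This gives one term for each of the two measures,
\begin{equation*}
  A\,\E[x\,y^\T]=\frac\gamma2\,\E\big[(n_\varphi(0)-n_\varphi(x'-x))\,y^\T\big]
  +\frac\gamma2\,\E\big[(n_\varphi(y-x)-n_\varphi(y'-x))\,y^\T\big].
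\end{equation*}
The first term vanishes, because $n_\varphi$ is odd and $x,x'$ are exchangeable given $B$ and $y$. We now shrink the support of $\varphi$, so that $n_\varphi(w)\to w/|w|$ for $w\neq0$. The second term is the expectation of a covariance under $\av{\cdot}_v$, and Equation~(\ref{eq:response}) completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gauss}]
Put $\varepsilon=n^{-1/4}$. We may assume that $\varepsilon$ is small, since $\Psi\geq0$ by Jensen's inequality. We will show that
\begin{equation}\label{eq:key}
  q\geq(1-K\varepsilon)\,(Q-T_1),
\end{equation}
where all functions of $\lambda$ are evaluated at $0$. This is enough. By Equation~(\ref{eq:tilt}), $-\frac{\dd}{\dd\lambda}\Psi(A+\lambda I,\gamma)$ is half the value of $q$ for the matrix $A+\lambda I$. The effective rank $n$ of that matrix does not decrease with $\lambda$. We may therefore integrate~(\ref{eq:key}) over $\lambda$ and use $\Psi\geq0$.

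If $q>Q-T_1$ there is nothing to prove. Otherwise $\E|x|^2\leq Q\leq3d$. Let $v$ be independent of $B$, with
\begin{equation*}
  v\sim\mathcal N(0,\ s^2A^{-2}/T_2),\qquad s^2=\varepsilon\,d .
\end{equation*}
Its covariance has trace $s^2$ and norm $s^2/n$. Gaussian integration by parts in $v$, together with Lemma~\ref{lem:identity}, gives
\begin{equation}\label{eq:stein}
  X:=\E[x\cdot y]=\frac{\gamma\,T_2}{2}\;\E\!\left[\frac{W}{|y-x|}\right],\qquad
  W=\frac{v\cdot(y-x)}{s^2}.
\end{equation}

Write $\tilde y=y-v$. Each of $x$ and $\tilde y$, taken separately, is independent of $v$, and they have the same law. Hence $X=\E[\av{x}_0\cdot\av{\tilde y}_v]\leq q$ by the Cauchy--Schwarz inequality. Setting $d'=T_1+q-X$, we obtain
\begin{equation*}
  d'\geq T_1,\qquad \E|y-x|^2=s^2+\E|\tilde y-x|^2=s^2+2d'\leq13\,d .
\end{equation*}

Next, $s^2W=|v|^2+v\cdot\tilde y-v\cdot x$. The same independence gives
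\begin{equation*}
  \|W-1\|_{L^2}\leq\sqrt{\frac2n}+2\sqrt{\frac{3d}{s^2n}}\leq5\,\varepsilon^{3/2}.
\end{equation*}
So the event $E=\{W\geq1-\varepsilon\}$ has probability at least $1-25\varepsilon$, and $\Prob(W<0)\leq25\varepsilon^3$. H\"older's inequality gives $\E[\mathbf 1_E/|y-x|]\geq\Prob(E)^{3/2}(\E|y-x|^2)^{-1/2}$. Since $|W|/|y-x|\leq|v|/s^2$, the event $W<0$ contributes at least $-\Prob(W<0)^{1/2}/s\geq-5\varepsilon/\sqrt d$ to the expectation in Equation~(\ref{eq:stein}). Combining these estimates,
\begin{equation*}
  q=d'-T_1+X\geq d'-T_1+(1-K\varepsilon)\,\frac{\gamma\,T_2}{\sqrt{8d'+4\varepsilon d}} .
\end{equation*}

If $d'\geq d/8$, then $8d'+4\varepsilon d\leq8d'(1+4\varepsilon)$, and~(\ref{eq:key}) follows from the definition of $Q$ as a minimum. If $d'<d/8$, then $d>T_1$, so that $\theta=1$. In this case $8d'+4\varepsilon d\leq2d$, and the last fraction is at least $2cT_2=4d\geq Q$. Again~(\ref{eq:key}) follows.
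\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The aim of predicting generalisation without reference to capacity can be carried out exactly for regular unrealisable problems. The fluctuations that the annealed approximation leaves out are given by Equation~(\ref{eq:curve}), and at low temperature they are larger than the terms that it keeps. For perceptrons with Gaussian features and an unbiased prior, the corrected risk can still be read from the distribution of risks, given one constant for the noise. The attunement remains the relevant measure of complexity, but in the glass phase it enters as $(a/m)^{2/3}$.

The result has limits. It requires $\beta\to0$. This reaches arbitrarily deep into the glass phase, but it does not cover exact minimisation or interpolation. The condition $g=O(\epsilon)$ excludes cases in which the generalisation gap is much larger than the excess risk, and is the reason for taking $\nu>2$ in Corollary~\ref{cor:power}. Finally, we have verified (A1) only for Gaussian features, and it rules out the degenerate minima found in deep networks.

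\appendix

\vspace*{1cm}

{\noindent\huge \textbf{Appendices}}

\section{Interpolation Bound}
\label{app:upper}

We prove the upper bound in Theorem~\ref{thm:gauss}. We use the derivative formula of \citet{guerra} in the following form.

\begin{lemma}\label{lem:guerra}
Let $\Gamma$ be a measure on a finite set, and let $0=\zeta_0<\zeta_1\leq\cdots\leq\zeta_{k+1}=1$. Let $Y_0,\ldots,Y_k$ be independent centred Gaussian fields on this set, and let $t_0,\ldots,t_k>0$. Define
\begin{equation*}
  f_k(h)=\ln\int\e{h}\,\dd\Gamma,\qquad
  f_{i-1}(h)=\frac1{\zeta_i}\ln\E\,\e{\zeta_if_i(h+\sqrt{t_i}\,Y_i)},\qquad
  \varphi=\E f_0(h+\sqrt{t_0}\,Y_0).
\end{equation*}
Then $M=\nabla_h\varphi$ is a probability measure. There are probability measures $M_0,\ldots,M_k$ on pairs $(x,y)$, each with both marginals equal to $M$, such that
\begin{equation*}
  \frac{\partial\varphi}{\partial t_i}=\frac{\zeta_i}2\,M\big[\Var Y_i(x)\big]
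  +\frac14\sum_{l=i}^k(\zeta_{l+1}-\zeta_l)\,M_l\big[\Var(Y_i(x)-Y_i(y))\big].
\end{equation*}
\end{lemma}

\begin{proof}
We evaluate $f_i$ and $p_i=\nabla f_i$ at $h+\sum_{l\leq i}\sqrt{t_l}\,Y_l$. Let $\tilde\E$ be the expectation with density $\prod_{i\geq1}\e{\zeta_i(f_i-f_{i-1})}$. Differentiating the recursion shows that $p_0,\ldots,p_k$ is a martingale of probability vectors under $\tilde\E$. Thus $M=\tilde\E\,p_l$ for every $l$, and we take $M_l=\tilde\E\,p_lp_l^\T$.

Put $D_i=\tilde\E[\nabla^2f_i+\zeta_i\,p_ip_i^\T]$. Differentiating the recursion a second time gives
\begin{equation*}
  D_k=\operatorname{diag}M-(1-\zeta_k)M_k,\qquad D_{i-1}=D_i-(\zeta_i-\zeta_{i-1})M_{i-1}.
\end{equation*}
Hence $D_i=\operatorname{diag}M-\sum_{l\geq i}(\zeta_{l+1}-\zeta_l)M_l$. By Gaussian integration by parts, $\partial\varphi/\partial t_i=\frac12\tr(D_i\Cov Y_i)$. Writing each covariance in terms of variances gives the result.
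\end{proof}

Suppose first that $\Lambda>0$. On $[0,\Lambda]$ we have $c=(\gamma^2/(4T_2))^{1/3}$. This is concave, since $c''$ has the sign of $\frac89T_3^2-T_2T_4<0$. Also $c'=\frac43\,d\,T_3/T_2^2\geq\frac43$. We choose
\begin{equation*}
  \lambda_i=\frac{i\Lambda}{k},\qquad c_i=c(\lambda_i),\qquad
  \zeta_i=\frac{\lambda_i-\lambda_{i-1}}{c_i-c_{i-1}}\quad(1\leq i\leq k),
\end{equation*}
so that $0<\zeta_1\leq\cdots\leq\zeta_k<1$. If $\Lambda=0$ we take $k=0$ and $c_0=c(0)$. In both cases we put $c_{-1}=0$.

Let $G_0,\ldots,G_k$ be independent standard normal vectors. Let $\varphi(t)$ be the value of the recursion for the exponent
\begin{equation*}
  \sqrt{t\gamma}\,B(x)+\sqrt{1-t}\,\sum_{i=0}^k\sqrt{c_i-c_{i-1}}\;G_i\cdot x-\tfrac12\,x^\T\big(A+(1-t)\Lambda I\big)\,x ,
\end{equation*}
where $G_i$ is averaged at level $i$ and $B$ at level $0$. We apply Lemma~\ref{lem:guerra}; its proof covers each of the two fields at level $0$. The terms in $M[|x|^2]$ cancel, because $\sum_i\zeta_i(c_i-c_{i-1})=\Lambda$. This leaves
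\begin{align*}
  \varphi'(t)&=\frac14\sum_{l=0}^k(\zeta_{l+1}-\zeta_l)\,M_l\big[\gamma|x-y|-c_l|x-y|^2\big]\\
  &\leq\frac{\gamma^2}{16}\sum_{l=0}^k\frac{\zeta_{l+1}-\zeta_l}{c_l}
  =\frac{\gamma^2}{16}\left(\frac1{c_k}+\sum_{l=1}^k\frac{\lambda_l-\lambda_{l-1}}{c_{l-1}\,c_l}\right).
\end{align*}
The resulting bound on $\varphi(1)-\varphi(0)$ does not depend on $\Gamma$. By taking Riemann sums it extends to the measure $(2\pi)^{-N/2}\dd x$ on a ball. As the ball grows, $\varphi(1)$ tends to $\Psi(A,\gamma)-\frac12\ln\det A$.

At $t=0$ we bound the integral by that over $\RR^N$. For a linear field $\xi\cdot x$ its logarithm is $\frac12\xi^\T C_\Lambda\xi-\frac12\ln\det(A+\Lambda I)$. Each step of the recursion is then a Gaussian integral. With $\xi'=\xi+\sqrt{c_i-c_{i-1}}\,G_i$,
\begin{equation*}
  \frac1{\zeta_i}\ln\E\exp\!\Big(\frac{\zeta_i}2\,\xi'^\T C_{\lambda_i}\xi'\Big)
  =\frac12\,\xi^\T C_{\lambda_{i-1}}\xi+\frac1{2\zeta_i}\int_{\lambda_{i-1}}^{\lambda_i}T_1\,\dd\lambda .
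\end{equation*}
The final average contributes $\frac12c(0)T_1(0)$. We collect the terms, let $k\to\infty$ if $\Lambda>0$, and use $\gamma^2/(16c^2)=d/2$. Integrating by parts, and using $d(\Lambda)=T_1(\Lambda)$,
\begin{align*}
  2\,\Psi(A,\gamma)&\leq c(0)\,T_1(0)+\int_0^\Lambda\big(c'\,T_1+d-T_1\big)\,\dd\lambda+c(\Lambda)\,d(\Lambda)\\
  &=\int_0^\Lambda(Q-T_1)\,\dd\lambda+2\,c(\Lambda)\,T_1(\Lambda).
\end{align*}
For $\lambda\geq\Lambda$ we have $Q-T_1=\gamma T_2/\sqrt{8T_1}=-(2cT_1)'$. The last term therefore equals $\int_\Lambda^\infty(Q-T_1)\,\dd\lambda$, and $\Psi\leq\mathcal P$. \qed

\section{Asymptotic Risk and Training Loss}
\label{app:main}

We prove Theorem~\ref{thm:main}. We have $\|A^{-1}\|\leq1/(\kappa b)$ and $\epsilon\geq\frac12\kappa\,(|\bar u|^2+Q(0))$. Since $Q(0)\geq d(0)$, the definition of $d$ and (A3) give
\begin{equation}\label{eq:large}
  b\,\epsilon\geq\frac{b\,T_1(0)}{K}\geq\frac{b^2T_2(0)}{K^2}\to\infty,\qquad
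  m\,\epsilon^{3/2}\geq\frac{b^2T_2(0)}{K}\to\infty .
\end{equation}
As $T_1(0)\to0$, it follows that $b\to\infty$. We choose $\delta\to0$ so slowly that each of
\begin{equation*}
  \beta,\qquad |\bar u|^2+T_1(0),\qquad b^{-1}\ln b,\qquad b^{-1}\ln Z_\ann(b)
\end{equation*}
is $o(\delta^2)$. Let $U$ be the ball of radius $\delta$, and put $\Xi_h=L_h-L_0-m(R_h-\Rmin)$.

\paragraph{Step 1: the learner stays in $U$.}
By Hoeffding's lemma and (A1), for large $m$,
\begin{equation*}
  \E\int_{U^c}\e{-\beta(L_h-L_0)}\,\Pi(\dd h)\leq\e{-\kappa b\delta^2+\beta b/2}\leq\e{-\kappa b\delta^2/2}.
\end{equation*}
By Jensen's inequality, the same integral over all hypotheses is at least $Z_\ann(b)\,\e{-\beta\bar\Xi}$. Here $\bar\Xi$ is the mean of $\Xi_h$ under the measure proportional to $\e{-bR_h}\,\Pi(\dd h)$. It is a sum of $m$ independent bounded centred variables. So $\bar\Xi\leq\kappa m\delta^2/8$ except with probability $\e{-m\delta^4/K}$, and then the integral is at least $\e{-\kappa b\delta^2/4}$. Since $m\delta^4\gg b\delta^2\gg\ln b$,
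\begin{equation*}
  \Prob(h\notin U)\leq\e{-\kappa b\delta^2/4}+\e{-m\delta^4/K}=o(1/b)=o(\epsilon).
\end{equation*}
Both $R_h$ and $L_h/m$ are bounded, so we may restrict the learner to $U$. We rescale $\Pi$ so that its density on $U$ is $(2\pi)^{-N/2}$ times the exponential in (A2), and define
\begin{equation*}
  Z(s,t)=\int_U\e{-sb(R_u-\Rmin)-t\beta\,\Xi_u}\,\Pi(\dd u).
\end{equation*}
We write $\av{\cdot}_{s,t}$ for the corresponding average. The restricted learner is $\av{\cdot}_{1,1}$.

\paragraph{Step 2: the formula is stable.}
Let $A_s=sbH+P$ and
\begin{equation*}
  F(s,t)=\tfrac12\,j^\T A_s^{-1}j-\tfrac12\ln\det A_s+\mathcal P(A_s,t^2\gamma).
\end{equation*}
By Equation~(\ref{eq:partials}), $\partial_sF=-b\,\epsilon(s,t)$ and $\partial_tF=b\,g(s,t)/t$. Here $\epsilon(s,t)$ and $g(s,t)$ are given by Equation~(\ref{eq:curve}) with $(A_s,t^2\gamma)$ in place of $(A,\gamma)$.

Let $|s-1|,|t-1|\leq\eta\leq\frac12$. Then $(1-\eta)A\preceq A_s\preceq(1+\eta)A$. So $T_k$, $d$, $c$ and $\theta$ change by factors $1+O(\eta)$, uniformly in $\lambda$, and so does $g$. Moreover $\partial_sC_\lambda=-bC_\lambda HC_\lambda$ and $\|bC_\lambda H\|\leq K$. This gives $|\partial_s\bar u|\leq K|\bar u|$ and, by H\"older's inequality for traces, $|\partial_s\tr(HC_\lambda^k)|\leq KT_k$ for $k=2,3$. Since $\int_0^\infty(T_2+cT_3)\,\dd\lambda\leq2Q(0)$, we find $\epsilon(s,t)=\epsilon\,(1+O(\eta))$. Using $g=O(\epsilon)$, we conclude that $\nabla F=O(b\epsilon)$ and
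\begin{equation}\label{eq:expand}
  F(s,t)-F(1,1)=b\,\big((t-1)\,g-(s-1)\,\epsilon\big)+O(\eta^2b\,\epsilon).
\end{equation}

\paragraph{Step 3: the free energy.}
We claim that, uniformly for $|s-1|,|t-1|\leq\frac14$,
\begin{equation}\label{eq:free}
  \E\ln Z(s,t)=F(s,t)+o(b\,\epsilon).
\end{equation}
The variance of $\ell_u-\ell_v$ differs from $\Prob(\ell_u\neq\ell_v)$ by at most the square of that probability. So Lemma~\ref{lem:replace} applies on $U$ with $\omega=o(1)$, and with $t\beta$ in place of $\beta$. The term $L_0-m\Rmin$ in $\Xi_u$ has mean zero and does not contribute. On $U$, the function $sb(R_u-\Rmin)-\chi(u)$ lies between $\frac12(s\pm o(1))\,b\,u^\T Hu$. Hence $\E\ln Z(s,t)$ lies between two expressions of the form
\begin{equation*}
  \tfrac12\,j^\T A_{s'}^{-1}j-\tfrac12\ln\det A_{s'}+\E\ln\int_U\e{\sqrt{\gamma'}B}\,\dd\Gamma,
  \qquad\Gamma=\mathcal N(A_{s'}^{-1}j,\,A_{s'}^{-1}),
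\end{equation*}
where $s'=s+o(1)$ and $\gamma'=(t+o(1))^2\gamma$.

We next remove the restriction to $U$. Under $\Gamma$ the mean of $|u|$ is $o(\delta)$, and $\|A_{s'}^{-1}\|\leq K/b$. Gaussian concentration gives $\Gamma(|u|>r)\leq\e{-br^2/K}$ for $r\geq\delta$. Let $I_U$ and $I_{U^c}$ be the integrals of $\e{\sqrt{\gamma'}B}$ over $U$ and over its complement. By the Cauchy--Schwarz, Minkowski and Jensen inequalities,
\begin{equation*}
  \E\ln\Big(1+\frac{I_{U^c}}{I_U}\Big)\leq\|I_{U^c}\|_{L^2}\,\|I_U^{-1}\|_{L^2}
  \leq\frac{\e{\gamma'\delta}}{\Gamma(U)}\int_{U^c}\e{\gamma'|u|}\,\Gamma(\dd u).
\end{equation*}
This tends to zero, because $\gamma'=o(b\delta)$ and $b\delta^2\to\infty$.

As $B$ is centred with stationary increments, $\E\ln(I_U+I_{U^c})=\Psi(A_{s'},\gamma')$. The effective rank of $A_{s'}$ is at least $b^2T_2(0)/K\to\infty$. By Equation~(\ref{eq:Qbounds}), $\mathcal P(A_{s'},\gamma')=O(bg)=O(b\epsilon)$. Theorem~\ref{thm:gauss} and the bound on $\nabla F$ now give Equation~(\ref{eq:free}).

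\paragraph{Step 4: expectations.}
The function $\E\ln Z(s,t)$ is convex. Its partial derivatives at $(1,1)$ are $-b\,\E\av{R_u-\Rmin}_{1,1}$ and $-b\,\E\av{\Xi_u/m}_{1,1}$. We bound each by the difference quotients with steps $\pm\eta$, apply Equations~(\ref{eq:expand}) and~(\ref{eq:free}), and let $m\to\infty$ and then $\eta\to0$. This gives
\begin{equation*}
  \E\av{R_u-\Rmin}_{1,1}=\epsilon+o(\epsilon),\qquad \E\av{\Xi_u/m}_{1,1}=-g+o(\epsilon),
\end{equation*}
which are the statements in expectation. A single difference quotient also shows that $\E\av{|u|^2}_{s,t}=O(\epsilon)$ for $|s-1|,|t-1|\leq\frac18$.

\paragraph{Step 5: concentration.}
Let $\xi_i(u)$ be the contribution of the $i$th example to $\Xi_u$, and let $\av{\cdot}^{(i)}$ be the average with this contribution removed. Its density with respect to $\av{\cdot}_{s,t}$ is bounded. Removing $\xi_i$ changes $\ln Z(s,t)$ by at most $K\beta\av{|\xi_i|}^{(i)}$. Also $\xi_i$ is independent of $\av{\cdot}^{(i)}$, and $\E\,\xi_i(u)^2\leq2|u|$ on $U$. By the Efron--Stein inequality and Equation~(\ref{eq:large}),
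\begin{equation*}
  \Var\ln Z(s,t)\leq K\gamma\,\E\av{|u|}_{s,t}\leq K\gamma\sqrt\epsilon
  =\frac{K\,(b\,\epsilon)^2}{m\,\epsilon^{3/2}}=o\big((b\,\epsilon)^2\big).
\end{equation*}
So Equation~(\ref{eq:free}) also holds for $\ln Z(s,t)$ in probability, when $|s-1|,|t-1|\leq\frac18$. For fixed $x>0$, Markov's inequality gives, in probability,
\begin{equation*}
  \av{\mathbf 1\{R_u-\Rmin>(1+x)\epsilon\}}_{1,1}
  \leq\frac{Z(1-\eta,1)}{Z(1,1)}\,\e{-\eta(1+x)b\epsilon}
  =\e{-b\epsilon\,(\eta x-O(\eta^2)-o(1))}.
\end{equation*}
For small fixed $\eta$ this tends to zero, since $b\epsilon\to\infty$. The lower tail of the risk follows in the same way from $Z(1+\eta,1)$, and the two tails of $\Xi_u/m$ follow from $Z(1,1\pm\eta)$. \qed

\section{Perceptron Calculations}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:rho}]
We have $\frac12\tr(HV)=\frac12\mu\,Q(0)$. Substituting $x=\mu d/2$ and $\gamma T_2=2a/(m\mu^2)$ in Equation~(\ref{eq:Q}) gives the formula. The unconstrained minimiser is $x=\frac14\mu^{-1/3}(a/m)^{2/3}$, where the value is $3x$.

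Now let $j=0$, and evaluate all functions of $\lambda$ at $0$. Jensen's inequality gives $\ln Z_\ann(sb)=o(b\delta^2)$ for $s\leq2$. The estimates of Steps 1 and 3, without the random term, then give
\begin{equation*}
  \ln Z_\ann(sb)=\text{const}-\tfrac12\ln\det A_s+o(bT_1)
\end{equation*}
for $s$ near $1$. By convexity, $r_\ann(sb)=\frac12\mu\tr A_s^{-1}+o(T_1)$, uniformly for $s$ near $1$. So $r_\ann(b)=r_0\,(1+o(1))$, and this replacement changes the minimum by a factor $1+o(1)$.

If $\eta\to0$ slowly, the replacement for $a$ is non-negative and equals $a+o(bT_1)$. The minimum is an increasing concave function of $a$. By Equation~(\ref{eq:Qbounds}), its chord from $0$ to $a$ has slope at most $Kc/b^2$. The minimum therefore changes by $o(cT_1/b)$. Since $c$ increases with $\lambda$, we have $cT_1/b\leq g=O(\epsilon)$.
\end{proof}

We now check (A1) for the margin~(\ref{eq:margin}). Let $F_S$ be the distribution function of $S$. We have $F_S(x)-F_S(y)=(x-y)\big(f(0)+O(|x|+|y|)\big)$, so
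\begin{equation*}
  \Prob(\ell_u\neq\ell_v)=\E\,\big|F_S(-G\cdot u/\sigma)-F_S(-G\cdot v/\sigma)\big|
  =|u-v|\,\big(1+O(|u|+|v|)\big),
\end{equation*}
uniformly in $N$. The risk is
\begin{equation*}
  R_u=\E\,F_S(-G\cdot u/\sigma)=F_S(0)+\int_0^\infty\big(f(s)-f(-s)\big)\,\Prob(G_1>\sigma s/|u|)\,\dd s .
\end{equation*}
This is an increasing function of $|u|$ that does not depend on $N$. By Taylor's formula it equals $F_S(0)+\frac12\mu|u|^2+o(|u|^2)$, and it is at most $F_S(0)+K|u|^2$. In the first perceptron, the weights with $w\cdot w^*\leq0$ have risk at least $\frac12>F_S(0)$. This proves (A1) in both cases.

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
We write $w\propto w^*+u/\sigma$, so that $N=p-1$. The prior density is proportional to $(1+|u|^2/\sigma^2)^{-p/2}$. As $p=o(b)$, (A2) holds with $P=0$ and $j=0$. A spherical cap of angle $\vartheta\leq1$ has prior mass at least $(\vartheta/K)^p$. Taking $\vartheta^2=p/b$ gives $-\ln Z_\ann(b)=O(p\ln(b/p))=o(b)$. The rest of (A3) follows from $A=b\mu I$.

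We have $r_0=N/(2b)$ and $a=N/2$. We may define $\epsilon_*$ and $\beta_c$ with $N$ in place of $p$, which changes them by factors $1+o(1)$. Then $r_0=\frac13\tau\epsilon_*$, and Corollary~\ref{cor:rho} gives the stated value of $\epsilon$.

For $\tau\geq1$ we have $g=2cT_1/b=4(\epsilon-r_0)=\frac83\tau^{-1/2}\epsilon_*$. For $\tau<1$ put $k=1+\lambda/(b\mu)$. Then $T_1=\tau\,d(0)/k$, and $d=d(0)\,k^{-4/3}$ until $\lambda=\Lambda$, where $k=\tau^{-3}$. Using $\mu\,d(0)=\frac23\epsilon_*$,
\begin{equation*}
  g=\frac1b\int_0^\Lambda2\,d\,\dd\lambda+\frac{2\,c(\Lambda)\,T_1(\Lambda)}{b}
  =\mu\,d(0)\,\big(6(1-\tau)+4\tau\big)=\big(4-\tfrac43\tau\big)\,\epsilon_* .
\end{equation*}
In both cases $g\leq4\epsilon$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The prior on $u$ is Gaussian. Its precision is $P=\mu\operatorname{diag}(k^\nu)$, and its mean has coordinates $\pm(\mu k^\nu)^{-1/2}$. Since $N\gg b^{1/\nu}\to\infty$, comparing sums with integrals gives
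\begin{gather*}
  r_0=\frac12\sum_{k=1}^N\frac1{b+k^\nu}\sim\frac J2\,b^{-\alpha},\qquad
  a=\frac12\sum_{k=1}^N\frac{b^2}{(b+k^\nu)^2}\sim\alpha\,b\,r_0,\\
  \frac\mu2|\bar u|^2=\frac12\sum_{k=1}^N\frac{k^\nu}{(b+k^\nu)^2}\sim(1-\alpha)\,r_0 .
\end{gather*}
The bound $R_u-\Rmin\leq K|u|^2$ and a Gaussian integral give $-\ln Z_\ann(b)=O(b^{1/\nu})$. Hence (A2) and (A3) hold.

We next check that $g=O(\epsilon)$. Outside the glass phase, $g=2c(0)T_1(0)/b$ and $T_1(0)=O(b\,T_2(0))$, so $g=O(Q(0))$. In the glass phase we use $cT_2\leq2(\gamma^2T_2^2/32)^{1/3}$ and $T_2(\lambda)\leq K\,T_2(0)\,(1+\lambda/b)^{1/\nu-2}$ to obtain
\begin{equation*}
  g\leq K\,d(0)\int_1^\infty k^{-(4-2/\nu)/3}\,\dd k .
\end{equation*}
The integral is finite because $\nu>2$.

Finally, the definitions of $\beta_c$ and $r_c$ give $r_0\sim r_c\,\tau^\alpha$ and $a/(4m\sqrt\mu)\sim2\,r_c^{3/2}\,\tau^{\alpha-1}$. Substituting these in Corollary~\ref{cor:rho} gives the stated curve.
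\end{proof}

\vskip 0.2in
\end{document}
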